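# Blocking Several Clusters in a Live and Bounded Equal Conflict Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a live and bounded Free Choice net whose reachable markings have at most $W$ tokens, and block $k\ge1$ of its clusters. We prove that at most $\binom{W+k-1}{k-1}$ reachable markings enable no other cluster. The case $k=1$ is the blocking theorem of Gaujal, Haar and Mairesse. More generally, we bound the number of such markings in every live and bounded Equal Conflict net, with arbitrary arc weights, and we give nets that attain the bound. We then equip the clusters of such a net with mutually independent stationary sequences of routing decisions and firing times. If the routing is equitable and the firing times are integrable and not all zero, every transition almost surely has a throughput, which may be random.

## 1. Introduction

Gaujal, Haar and Mairesse [10] proved that blocking one cluster of a live and bounded Free Choice net leaves exactly one reachable marking in which no other cluster is enabled. This marking can be reached from every reachable marking without firing the blocked cluster. We extend their theorem to any number of blocked clusters and to weighted arcs. We treat untimed, routed and stochastic nets, in that order.

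Section 3 contains the main result. Suppose that $k$ clusters of a live and bounded Free Choice net are blocked, and that the net never holds more than $W$ tokens. Then the number of *blocking markings* is at most
$$\binom{W+k-1}{k-1}.$$
This is the number obtained for a single circuit with $W$ tokens, so no arrangement of choices and synchronizations produces more blocking markings than a circuit does. There is also a lower bound of the same form, with $W$ replaced by the least number of tokens in an S-component. The upper bound is a case of a sharp bound for live and bounded Equal Conflict nets, the weighted counterpart of Free Choice nets.

In Section 4, conflicts are resolved by a routing, and repeatedly blocking one cluster cuts the evolution into rounds.

In Section 5, the routing decisions and firing times are random. The sequences attached to different clusters are independent, and each is stationary. We prove that throughputs exist almost surely, provided the routing is equitable and the firing times are integrable and not all zero. Section 6 gives two further consequences of the structural results.

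We now discuss earlier work. The proof of the blocking theorem in [10], and Wehler's shorter proof [15], decompose the net into CP-subnets. Both concern one cluster and unit weights. Van der Aalst [1, 2] found a related uniqueness property, *lucency*: in a live and bounded Free Choice net with a home cluster, a reachable marking is determined by the transitions it enables. Wehler [16] gave another proof and asked how far the assumptions can be relaxed. Corollary 3.3 bounds the failure of lucency in every live and bounded Free Choice net, and Section 6.1 weakens the home cluster assumption.

The structure theory of Equal Conflict nets, including their rank theorem, is due to Teruel and Silva [14]. We reprove the part that we need. Our use of potentials is in the spirit of the correspondence between fluid Petri nets and Markov decision processes of Cohen, Gaubert and Quadrat [8]. The main new step is the counting argument of Proposition 3.9.

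For throughputs, [10] treats unit weights and i.i.d. sequences. Results under stationary assumptions were known for T-nets [3], Single-Input Free Choice nets [5] and Jackson networks [6]. The stationary extension discussed in [10, Section 5.4] requires stationary data for the successive rounds and an integrable time to reach the blocking marking. We assume neither.

## 2. Preliminaries on Petri Nets

### 2.1. Basic definitions

A *Petri net* $(\mathcal N,M_0)$ consists of finite non-empty sets $P$ of places and $T$ of transitions, arc weights $\mathrm{Pre},\mathrm{Post}:P\times T\to\mathbb N$, and an initial marking $M_0\in\mathbb N^P$. All nets are assumed connected. The incidence matrix is $N=\mathrm{Post}-\mathrm{Pre}$. A transition $t$ is *enabled* in a marking $M$ if $M\ge\mathrm{Pre}(\cdot,t)$, and firing it yields $M+N\mathbf 1_t$.

We write $R$ for the set of reachable markings. The net is *bounded* if $R$ is finite, and *safe* if no place ever holds more than one token. It is *live* if, from every reachable marking, every transition can eventually be fired. We set
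$$M(S)=\sum_{p\in S}M(p),\qquad |M|=M(P),\qquad W=\max_{M\in R}|M|.$$

The net is an *Equal Conflict net* if any two transitions with a common input place have the same column in $\mathrm{Pre}$. If moreover all arcs have weight 1, it is a *Free Choice net*. This is the convention of [9]. The same nets are called Extended Free Choice in [10], and they include the Free Choice nets of that paper.

In a strongly connected Equal Conflict net, a *cluster* consists of all the transitions with a given column of $\mathrm{Pre}$, together with their input places. The clusters partition $P\cup T$. We write $\mathcal C$ for the set of clusters and $[x]$ for the cluster of a node $x$.

All arcs leaving a place $p$ have the same weight $w(p)$. For a cluster $d$, put $w(d)=\max_{p\in d}w(p)$. A place $p$ is *short* in $M$ if $M(p)<w(p)$. A cluster is *enabled* if none of its places is short. In that case all its transitions are enabled, and otherwise none is.

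A cluster $e$ *feeds* a place $p$ if $\mathrm{Post}(p,t)>0$ for some $t\in e$. An *entry* of a set $U\subseteq\mathcal C$ is a place that belongs to a cluster of $U$ and is fed by a cluster outside $U$. A *siphon* is a set $S$ of places such that every transition with an output place in $S$ has an input place in $S$.

### 2.2. Additional background

**Theorem 2.1** ([9, Theorem 2.25]; see [12, Section 2.1] for weighted arcs). *A connected live and bounded Petri net is strongly connected.*

Hence, in a live and bounded Equal Conflict net, every non-empty proper subset of $\mathcal C$ has an entry.

The next result is needed only for the lower bound. In a Free Choice net, a non-empty set $S$ of places is an *S-component* if $S$ and its adjacent transitions form a strongly connected subnet in which each transition has exactly one input place and one output place. Then $S$ has at most one place in each cluster, and firings do not change $M(S)$.

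**Theorem 2.2** ([9, Chapter 5]). *In a live and bounded Free Choice net, every non-empty siphon contains an S-component, and every place belongs to an S-component.*

## 3. Blocking Several Clusters in an Equal Conflict Net

### 3.1. Statement of the main result

For a non-empty set $B\subseteq\mathcal C$, the set of *blocking markings* of $B$ is
$$R_B=\{M\in R:\ M\text{ enables no cluster outside }B\}.$$
We compare it with the number of ways to distribute $n$ tokens among the clusters so that each unblocked cluster $d$ receives fewer than $w(d)$:
$$H_B(n)=\#\Big\{x\in\mathbb N^{\mathcal C}:\ \sum_{d}x(d)=n,\quad x(d)<w(d)\text{ for all }d\notin B\Big\}.$$

**Theorem 3.1 (Blocking several clusters).** *Let $(\mathcal N,M_0)$ be a live and bounded Equal Conflict net, and let $B$ be a set of $k\ge1$ clusters.*

1. *From every reachable marking, some marking of $R_B$ can be reached without firing any transition of $B$.*

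2. *For every $n\in\mathbb N$, at most $H_B(n)$ markings of $R_B$ have $n$ tokens or fewer. In particular,*
$$|R_B|\ \le\ H_B(W)\ \le\ \binom{W+k-1}{k-1}\prod_{d\notin B}w(d).$$

3. *If the net is Free Choice and $m$ is the least number of tokens in an S-component, then*
$$\binom{m+k-1}{k-1}\ \le\ |R_B|\ \le\ \binom{W+k-1}{k-1}.$$

For $k=1$, there are at most $\prod_{d\notin B}w(d)$ blocking markings, whatever the number of tokens. The blocking marking is therefore unique as soon as the input arcs of the unblocked transitions have weight 1. This contains Theorem 3.1 of [10] and its version for clusters.

In a strongly connected S-net, where each transition has one input and one output place, we have $m=W$. Both bounds in part 3 are then equalities. The weighted bound is also attained.

**Example 3.2.** Choose any $k\ge1$, any positive integers $w_1,\dots,w_h$, and any $n>\sum_i(w_i-1)$. Put $w_i=1$ for $h<i\le h+k-1$.

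Take a central place $p_0$ holding $n$ tokens, with a transition that removes one token from $p_0$ and returns it. For $1\le i\le h+k-1$, add an empty place $p_i$, a transition moving one token from $p_0$ to $p_i$, and a transition moving $w_i$ tokens from $p_i$ to $p_0$.

This is an Equal Conflict net, and its reachable markings are all the markings with $n$ tokens. From any of them, we can make every $p_j$ with $j\ge1$ short. Then $p_0$ is marked, and for each $i$ the places $p_0$ and $p_i$ together hold at least $w_i$ tokens. So the net is live. If $B$ consists of all clusters except $[p_1],\dots,[p_h]$, then $|R_B|=H_B(n)$.

**Corollary 3.3.** *Consider a live and bounded Free Choice net with $q$ clusters. For any set $B$ of $k\ge1$ clusters, at most $\binom{W-1}{k-1}$ reachable markings enable exactly the clusters of $B$. Consequently, if no reachable marking enables more than $k$ clusters, then*
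$$|R|\le\sum_{j=1}^k\binom qj\binom{W-1}{j-1}.$$

In a safe net we have $W\le|P|$. Thus, for fixed $k$, live and safe Free Choice nets that never enable more than $k$ clusters have polynomially many reachable markings.

The exponent $k-1$ in Theorem 3.1 cannot be lowered even for safe nets.

**Example 3.4.** Let $k\ge2$. Take a tree formed by $k-1$ paths of $h$ edges issuing from a common center. Make each vertex a transition, and replace each edge by a circuit with two places and one token. The result is a live and safe T-net with $W=h(k-1)$.

Its reachable markings correspond to all the orientations of the tree, and the enabled transitions are the sinks. Block the center and the $k-1$ far ends. Each path has $h+1$ orientations without an interior sink, so $|R_B|=(h+1)^{k-1}$.

None of the assumptions of liveness, boundedness and Equal Conflict can simply be dropped. The counterexamples in [10, Section 3] show this already for one blocked transition and unit weights.

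### 3.2. Potentials

From here to the end of Section 5, $(\mathcal N,M_0)$ is a live and bounded Equal Conflict net.

A *frequency vector* is a vector $\pi\in(0,1]^T$ whose entries sum to 1 on each cluster. It defines a linear map $\Pi:\mathbb R^{\mathcal C}\to\mathbb R^T$ by $(\Pi x)(t)=\pi(t)x([t])$. The following lemma is a form of the necessary condition in the rank theorem of [14].

**Lemma 3.5.** *Let $\pi$ be a frequency vector.*

1. *There is a strictly positive $r\in\mathbb R^{\mathcal C}$ with $N\Pi r=0$.*
2. *The matrices $N$ and $N\Pi$ have the same real column space.*
3. *There are numbers $a(p,e)\ge0$, positive exactly when $e$ feeds $p$, such that for all $y\in\mathbb R^{\mathcal C}$,*
$$\big(N\Pi(ry)\big)(p)=\sum_{e\in\mathcal C}a(p,e)\,\big(y(e)-y([p])\big).\tag{1}$$
*Here $ry$ is the coordinatewise product. Moreover, $\ker N\Pi=\mathbb Rr$.*

*Proof.* 1. For each cluster $d$, fix a sequence of transitions of $d$ in which each $t$ has limiting frequency $\pi(t)$. Starting from $M_0$, repeatedly choose an enabled cluster and fire the next term of its sequence. By liveness this can go on forever.

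Let $x_n(d)$ be the number of firings in $d$ during the first $n$ steps. Along a subsequence, $x_n/n$ tends to a vector $r\ge0$ with sum 1. The marking after $n$ steps is $M_0+N\Pi x_n+o(n)$, and it is bounded. Hence $N\Pi r=0$.

Put $a(p,e)=r(e)\sum_{t\in e}\pi(t)\mathrm{Post}(p,t)$. Row $p$ of $N\Pi r=0$ reads
$$w(p)\,r([p])=\sum_e a(p,e).\tag{2}$$
So the proper subset $\{d:r(d)=0\}$ of $\mathcal C$ has no entry, and it is therefore empty.

2. Let $t,t'$ belong to a cluster $d$. For small $\varepsilon>0$, the vector $\pi'=\pi+\varepsilon(\mathbf 1_t-\mathbf 1_{t'})$ is a frequency vector. Part 1 gives a strictly positive $r'$ with
$$0=N\Pi'r'=N\Pi r'+\varepsilon\,r'(d)\,N(\mathbf 1_t-\mathbf 1_{t'}).$$
So the column space of $N\Pi$ contains the difference of any two columns of $N$ indexed by transitions of $d$. It also contains their weighted average $N\Pi\mathbf 1_d$, and hence each of these columns. The reverse inclusion is clear.

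3. The left side of (1) equals $\sum_e a(p,e)y(e)-w(p)r([p])y([p])$, so (1) follows from (2). If $y$ is not constant, the set of clusters where it is maximal has an entry $p$, and (1) is negative at $p$. This determines the kernel. ∎

Call two markings $M,M'\in\mathbb N^P$ *equivalent* if $M'-M$ lies in the real column space of $N$. Any two reachable markings are equivalent. Fix a frequency vector. By Lemma 3.5, equivalent markings $M,M'$ admit a *potential* $y\in\mathbb R^{\mathcal C}$, meaning that
$$M'(p)-M(p)=\sum_e a(p,e)\,\big(y(e)-y([p])\big)\qquad(p\in P).\tag{3}$$
If $y$ is constant, then $M=M'$. Exchanging $M$ and $M'$ replaces $y$ by $-y$.

**Lemma 3.6.** *Assume (3). Let $p$ be a place with $M(p)\le M'(p)$, and suppose that $y(e)\le y([p])$ for every cluster $e$ feeding $p$. Then $y(e)=y([p])$ for all these clusters.*

*Proof.* The left side of (3) is non-negative and every term on the right is non-positive. So all the terms vanish. ∎

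### 3.3. Anchored markings

We count markings by an induction that removes tokens. Removing tokens can destroy both reachability and liveness, so we need a property that survives it.

For any $M\in\mathbb N^P$, let $G(M)$ be the directed graph on $\mathcal C$ with an arc $e\to d$ whenever $e$ feeds a place of $d$ that is empty in $M$. Paths of length zero are allowed.

**Definition 3.7.** A marking $M$ is *$B$-anchored* if every cluster can be reached from $B$ by a path in $G(M)$.

Removing tokens only adds arcs to $G(M)$, so it preserves this property.

**Lemma 3.8.** *Let $M\in R$ and $M'\in\mathbb N^P$. Suppose that each cluster outside $B$ has a place that is empty in $M'$, and that all such places are short in $M$. Then $M'$ is $B$-anchored.*

*Proof.* Let $U$ be the set of clusters that cannot be reached from $B$ in $G(M')$. Let $Q$ be the set of their places that are empty in $M'$. Every cluster feeding $Q$ lies in $U$. Since $U\cap B=\emptyset$, every cluster of $U$ has a place in $Q$, and this place is short in $M$.

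Starting from $M$, no place of $Q$ receives a token before a transition of $U$ has fired. So no transition of $U$ can ever fire. Liveness gives $U=\emptyset$. ∎

**Proposition 3.9.** *Let $B$ be a set of $k\ge1$ clusters. Let $X\subseteq\mathbb N^P$ be a set of pairwise equivalent $B$-anchored markings, each with at most $n$ tokens. Then*
$$|X|\le\binom{n+k-1}{k-1}.$$

*Proof.* We use induction on $n+k$. The case $n=0$ is trivial.

*The case $k=1$.* Let $B=\{b\}$, let $M,M'\in X$, and let $y$ satisfy (3). Suppose that $y$ is maximal at $d$ and that $e\to d$ is an arc of $G(M)$. Lemma 3.6, applied to the empty place defining this arc, shows that $y$ is maximal at $e$. Following a path from $b$ to $d$ backwards, we find that $y$ is maximal at $b$.

The same argument for $M'$ and $-y$ shows that $y$ is minimal at $b$. Thus $y$ is constant and $M=M'$.

*The case $k\ge2$, $n\ge1$.* Fix $b\in B$. Let $X_1$ be the set of markings in $X$ that are $(B\setminus\{b\})$-anchored, and let $X_2=X\setminus X_1$. We claim that some place is marked in every member of $X_2$. We may assume $X_2\ne\emptyset$.

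For $M\in X_2$, let $U(M)$ be the set of clusters from which $b$ can be reached in $G(M)$. It has three properties.

(a) If a place of a cluster in $U(M)$ is empty in $M$, then it is fed only by clusters in $U(M)$. This follows from the definition.

(b) $U(M)\cap B=\{b\}$. Otherwise $b$, and with it every cluster, could be reached from $B\setminus\{b\}$, and $M$ would lie in $X_1$.

(c) $G(M)$ is strongly connected on $U(M)$. Indeed, each $e\in U(M)$ is reached by a path from some $b'\in B$. This path lies in $U(M)$, so $b'=b$ by (b). Conversely, $e$ reaches $b$ within $U(M)$.

We show that $U(M)$ is the same for all $M\in X_2$. Let $M,M'\in X_2$, and let $y$ satisfy (3). By (a) and Lemma 3.6, the maximum of $y$ over $U(M)$ propagates backwards along the arcs of $G(M)$. By (c), $y$ is constant on $U(M)$.

Now (a) and (3) show that every place of a cluster in $U(M)$ that is empty in $M$ is also empty in $M'$. So every path to $b$ in $G(M)$ is a path in $G(M')$, and $U(M)\subseteq U(M')$. By symmetry the two sets are equal.

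Call this common set $U$. By (b) and $k\ge2$, it is a non-empty proper subset of $\mathcal C$, so it has an entry $p$. By (a), $p$ is marked in every $M\in X_2$. This proves the claim.

The markings $M-\mathbf 1_p$, for $M\in X_2$, are distinct, pairwise equivalent and $B$-anchored. They have at most $n-1$ tokens. Applying the induction hypothesis to $X_1$ and to these markings gives
$$|X|=|X_1|+|X_2|\le\binom{n+k-2}{k-2}+\binom{n+k-2}{k-1}=\binom{n+k-1}{k-1}.\qquad∎$$

### 3.4. Proof of the main result

*Proof of Theorem 3.1.*

**Part 1.** We use the pointing allocation argument of [9, Chapter 6]. For use in part 3, we start from any marking that is coordinatewise at most some reachable marking. The net is still bounded from such a marking.

Consider the strongly connected graph on $\mathcal C$ with an arc $e\to d$ whenever $e$ feeds a place of $d$. In each cluster $d\notin B$, choose a transition $t_d$ with an output place in a cluster that is closer to $B$ in this graph. Fire the chosen transitions for as long as possible.

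Suppose that this never stops. Among the clusters that fire infinitely often, let $d$ be one closest to $B$. Then $t_d$ sends infinitely many tokens to a cluster that fires only finitely often, contradicting boundedness. So the procedure stops, and at that point no cluster outside $B$ is enabled.

**Part 2.** For $M\in R_B$ and $d\notin B$, define
$$\lambda_M(d)=\min\{M(p):\ p\in d,\ p\text{ short in }M\}\in\{0,\dots,w(d)-1\}.$$
Fix a vector $\lambda$ in this range, and let $|\lambda|$ be the sum of its entries. Define
$$F_\lambda(p)=\begin{cases}\min\{\lambda([p]),\,w(p)-1\}&\text{if }[p]\notin B,\\0&\text{if }[p]\in B.\end{cases}$$
Let $M\in R_B$ satisfy $\lambda_M=\lambda$ and $|M|\le n$, and put $M'=M-F_\lambda$. For a place $p$ of a cluster $d\notin B$, we have the following.

- If $p$ is not short in $M$, then $M(p)\ge w(p)>F_\lambda(p)$, so $M'(p)>0$.
- If $p$ is short in $M$, then $\lambda(d)\le M(p)\le w(p)-1$. So $F_\lambda(p)=\lambda(d)$ and $M'(p)\ge0$. For at least one short place of $d$, we have $M'(p)=0$.

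Hence $M'$ is a marking with at most $n-|\lambda|$ tokens. It is $B$-anchored by Lemma 3.8.

Since $F_\lambda$ depends only on $\lambda$, the markings $M'$ obtained for a given $\lambda$ are distinct and pairwise equivalent. Proposition 3.9 now gives
$$\#\{M\in R_B:|M|\le n\}\ \le\sum_{\lambda:\,|\lambda|\le n}\binom{n-|\lambda|+k-1}{k-1}=H_B(n).$$
The sum has at most $\prod_{d\notin B}w(d)$ terms, which gives the last inequality of part 2.

**Part 3.** The upper bound follows from part 2. For the lower bound, write $B=\{b_1,\dots,b_k\}$. Choose $\ell_1,\dots,\ell_{k-1}\in\mathbb N$ with sum at most $m$. There are $\binom{m+k-1}{k-1}$ such choices. For $0\le i<k$, let $F_i$ be the marking with $\ell_j$ tokens on each place of $b_j$ for $j\le i$, and no other tokens.

We construct markings $M_1,\dots,M_k$ such that $M_i+F_{i-1}$ is reachable and $M_i$ enables no cluster other than $b_i$.

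At step $i$, suppose that we have a reachable marking $M\ge F_{i-1}$. For $i=1$, take $M_0$. Apply the procedure of part 1 to $M-F_{i-1}$ and the set $\{b_i\}$, and call the result $M_i$. It has the two required properties.

To continue when $i<k$, we must check that $M_i+F_{i-1}\ge F_i$. Select a place $p$ of $b_i$ on which $M_i$ is smallest, and in each other cluster select a place that is empty in $M_i$. Every transition has a selected input place, so the selected places form a siphon. By Theorem 2.2, this siphon contains an S-component $S$. Therefore
$$M_i(p)\ \ge\ M_i(S)\ =\ M_0(S)-F_{i-1}(S)\ \ge\ m-\sum_{j<i}\ell_j\ \ge\ \ell_i,$$
as required.

The marking $M_k+F_{k-1}$ lies in $R_B$. For $j<k$, its minimum over the places of $b_j$ is exactly $\ell_j$. So different choices give different blocking markings. ∎

*Proof of Corollary 3.3.* Fix one place in each cluster of $B$. A reachable marking that enables exactly $B$ is $B$-anchored by Lemma 3.8, and it marks these $k$ places. Remove one token from each of them and apply Proposition 3.9 with $n=W-k$. (If $W<k$, there is no such marking.) For the second assertion, sum over the possible sets of enabled clusters, which are non-empty by liveness. ∎

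## 4. Blocking a Cluster in a Routed Equal Conflict Net

A *routing* $u$ assigns to each cluster $d$ a sequence $(u_d(j))_{j\in\mathbb Z}$ of transitions of $d$. A firing sequence is *routed* if, for all $d$ and $j\ge1$, its $j$-th firing in $d$, when there is one, is $u_d(j)$. Its *count* $x\in\mathbb N^{\mathcal C}$ records the number of firings in each cluster. The indices $j\le0$ play no role in the evolution and serve only to make shifts invertible.

For $x\in\mathbb Z^{\mathcal C}$, define the shifted routing by $(\theta^xu)_d(j)=u_d(j+x(d))$. Define $\vec u(x)\in\mathbb Z^T$ as follows, for $t\in d$:
$$\vec u(x)(t)=\begin{cases}\#\{0<j\le x(d):u_d(j)=t\}&\text{if }x(d)\ge0,\\-\#\{x(d)<j\le0:u_d(j)=t\}&\text{if }x(d)<0.\end{cases}$$
A routed sequence with count $x$ leads from $M$ to $M+N\vec u(x)$. For all $x,z\in\mathbb Z^{\mathcal C}$,
$$\vec u(z+x)=\vec u(z)+\overrightarrow{\theta^zu}\,(x).\tag{4}$$

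In this section we assume that $u$ *has frequencies* $\pi$, for some frequency vector $\pi$. This means that $\vec u(x)=\Pi x+o(\|x\|)$ as $\|x\|\to\infty$, where $\|\cdot\|$ is the maximum norm. Shifts preserve this property.

Fix a cluster $c$, and normalize the vector $r$ of Lemma 3.5 by $r(c)=1$. Put
$$Z(u)=\{x\in\mathbb Z^{\mathcal C}:\|N\vec u(x)\|\le W\},\qquad Z_0(u)=\{x\in Z(u):x(c)=0\}.$$
Every routed sequence starting from a reachable marking has its count in $Z(u)$.

**Lemma 4.1.** *For every $\varepsilon>0$ there is a finite $K$, depending on $u$ and $\varepsilon$, such that*
$$\|x-x(c)\,r\|\le\varepsilon|x(c)|+K\qquad\text{for all }x\in Z(u).$$
*In particular, $Z_0(u)$ is finite.*

*Proof.* Put $z=x-x(c)r$, so that $z(c)=0$ and $N\Pi z=N\Pi x$. By Lemma 3.5, $N\Pi$ is injective on the vectors that vanish at $c$. Hence $\|z\|\le K_1\|N\Pi x\|$ for some constant $K_1$.

Since $u$ has frequencies $\pi$, for every $\delta>0$ there is a constant $K_\delta$ such that, for $x\in Z(u)$,
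$$\|z\|\le K_\delta+\delta\|x\|\le K_\delta+\delta\|z\|+\delta|x(c)|\,\|r\|.$$
It remains to take $\delta$ small enough. ∎

The next lemma is the weighted form of a property in [10, Section 4]. Its proof is the usual least action argument; see [7].

**Lemma 4.2.** *Let $M\in R$ and $n\ge1$. Among the vectors $x\in\mathbb N^{\mathcal C}$ such that*
$$x(c)=n,\quad\text{and every cluster }d\ne c\text{ has a place }p\text{ with }(M+N\vec u(x))(p)<w(p),\tag{5}$$
*there is a least one, denoted by $x_n(M,u)$. Every routed sequence from $M$ with at most $n$ firings in $c$ can be extended to one with count $x_n(M,u)$.*

*Proof.* By Lemma 4.1, the routed sequences from $M$ with at most $n$ firings in $c$ have bounded length. Extend a given one to a maximal one. Its final marking enables no cluster other than $c$, so it enables $c$ by liveness. By maximality, $c$ has fired $n$ times. Thus the count satisfies (5).

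It remains to show that any $x$ satisfying (5) dominates the count of every such sequence. Otherwise, consider the first firing that makes the count exceed $x$. It occurs in a cluster $d\ne c$, after a prefix whose count $x'$ satisfies $x'\le x$ and $x'(d)=x(d)$. On the places of $d$ we then have $M+N\vec u(x')\le M+N\vec u(x)$. So $d$ is not enabled after this prefix, a contradiction. ∎

A *round* is a routed sequence with count $x_1(M,u)$. Concatenating $n$ successive rounds gives a maximal routed sequence with $n$ firings in $c$, so its count is $x_n(M,u)$. By Lemma 4.1,
$$x_n(M,u)=nr+o(n).\tag{6}$$

## 5. Stationarity in Stochastic Routed Equal Conflict Nets

### 5.1. Stochastic routed nets

Each cluster $d$ now carries a sequence $\omega_d=(u_d(j),\sigma_d(j))_{j\in\mathbb Z}$, where $\sigma_d(j)\ge0$ is the firing time of its $j$-th firing. Write $\omega=(\omega_d)_{d\in\mathcal C}$. The shifts $\theta^x$ act on $\omega$ as they do on $u$.

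An *execution* from $(M,\omega)$, with $M\in R$, is a sequence of events with non-decreasing dates in $\mathbb R_+$. There are two kinds of events.

- The firings $(d,1),(d,2),\dots$ of a cluster $d$ *begin* in this order. A beginning requires $d$ to be enabled, and it removes $w(p)$ tokens from each place $p$ of $d$.
- A firing $(d,j)$ in progress may *end* once a time of at least $\sigma_d(j)$ has elapsed since it began. This adds $\mathrm{Post}(\cdot,u_d(j))$ to the marking.

The beginnings, listed in order, form a routed firing sequence. Its count is the count of the execution. A finite execution is *complete* if all its firings have ended.

At most $W$ firings are ever in progress together. Indeed, ending them all gives a reachable marking, and each of them produces at least one token.

The *evolution* of the net is the following execution from $(M_0,\omega)$. Whenever some cluster is enabled, a firing of such a cluster begins at the current date. Otherwise, a firing with the earliest due date ends at that date. By liveness, the evolution is infinite.

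We make three assumptions.

- **(H1)** The sequences $\omega_d$ are mutually independent, and each is stationary.
- **(H2)** The routing is *equitable*: almost surely, every transition of each cluster $d$ occurs in $u_d$.
- **(H3)** The firing times are integrable, and almost surely at least one of them is non-zero.

Firing times may instead be attached to individual transitions, as in [10], with all routing and timing sequences independent and stationary. Then (H1) holds. Indeed, given $u_d$, discarding the first firing of $d$ shifts one timing sequence by one step, and this does not change the joint law of the timing sequences.

By Birkhoff's theorem, almost surely $u$ has frequencies $\pi$, and the averages of each $\sigma_d$ tend to a finite limit $\bar\sigma_d$. These limits may be random. A non-negative stationary sequence vanishes almost surely on the event that its averages tend to zero. So (H2) makes $\pi$ strictly positive, and (H3) gives
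$$\rho:=\sum_d r(d)\,\bar\sigma_d\in(0,\infty),$$
where $r$ is the solution of $N\Pi r=0$ with $r(c)=1$.

Let $\Omega$ be the set of sequences $\omega$ with these properties, and let $\mathbb P$ be the law of $\omega$. Each $\theta^x$ preserves $\Omega$, $\mathbb P$ and $\rho$.

### 5.2. Existence of asymptotic throughputs

Let $\mathcal X_t(s)$ be the number of firings of $t$ that have ended by date $s$ in the evolution.

**Theorem 5.1.** *Consider a live and bounded Equal Conflict net satisfying (H1)–(H3). There is a random variable $\gamma$, with $\rho/W\le\gamma\le\rho$, such that almost surely*
$$\lim_{s\to\infty}\frac{\mathcal X_t(s)}{s}=\frac{\pi(t)\,r([t])}{\gamma}\qquad\text{for all }t\in T.$$
*If each sequence $\omega_d$ is i.i.d., these limits are almost surely constant.*

As in [4, 10], we use subadditivity over rounds. The difficulty is that the successive rounds need not form a stationary sequence.

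On $\mathcal E=R\times\Omega$, let $\mu$ be the product of the uniform law and $\mathbb P$. One round defines the map
$$\Theta(M,\omega)=\big(M+N\vec u(x_1),\ \theta^{x_1}\omega\big),\qquad x_1=x_1(M,u).$$
The iterate $\Theta^n$ is given by the same formula with $x_n$. The next lemma shows that $\mu$ is asymptotically mean stationary in the sense of Gray and Kieffer [11].

**Lemma 5.2.** *There is a $\Theta$-invariant probability $\nu$ on $\mathcal E$ such that $\nu(A)=\mu(A)$ for every measurable $A$ with $\Theta^{-1}A=A$.*

*Proof.* Let $\mathcal G_K=\{(M,\omega):|Z_0(u)|\le K\}$. By Lemma 4.1, these sets increase to $\mathcal E$.

Fix $n\ge1$. For $(M',\omega')\in\mathcal E$, let $J(M',\omega')$ be the number of pairs $(M,x)\in R\times\mathbb N^{\mathcal C}$ such that $(M,\theta^{-x}\omega')$ lies in $\mathcal G_K$, and its first $n$ rounds have count $x$ and lead to $M'$.

We claim that $J\le K$. Suppose that $(M,x)$ is one such pair. Put $\omega=\theta^{-x}\omega'$, with routing $u$. For any such pair $(\tilde M,\tilde x)$, put $z=x-\tilde x$. Then $z(c)=0$ and $\theta^{-\tilde x}\omega'=\theta^z\omega$. By (4),
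$$M'-M=N\vec u(x)=N\vec u(z)+(M'-\tilde M).$$
So $N\vec u(z)=\tilde M-M$. Hence $z$ lies in $Z_0(u)$ and determines the pair $(\tilde M,\tilde x)$. This proves the claim.

Let $A$ be measurable. Split $\mathcal G_K\cap\Theta^{-n}A$ according to the values of $M$, $x$ and $M'$, and substitute $\omega'=\theta^x\omega$ in each piece. Since $\theta^x$ preserves $\mathbb P$, we get
$$\mu(\mathcal G_K\cap\Theta^{-n}A)=\int_AJ\,d\mu\le K\mu(A).$$
Therefore, for all $n\ge1$ and all $K$,
$$\mu(\Theta^{-n}A)\le K\mu(A)+\mu(\mathcal E\setminus\mathcal G_K).$$

It follows that the probabilities $\mu_n=\frac1n\sum_{i=1}^n\mu\circ\Theta^{-i}$ have uniformly integrable densities with respect to $\mu$. By the Dunford–Pettis theorem, a subsequence of these densities converges weakly in $L^1(\mu)$. The corresponding $\mu_n$ converge on every measurable set to a probability $\nu$.

Since $|\mu_n(\Theta^{-1}A)-\mu_n(A)|\le1/n$, the limit $\nu$ is invariant. If $\Theta^{-1}A=A$, then $\mu_n(A)=\mu(A)$ for all $n$, so $\nu(A)=\mu(A)$. ∎

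*Proof of Theorem 5.1.* Let $\tau_n(M,\omega)$ be the least final date of a complete execution from $(M,\omega)$ with count $x_n=x_n(M,u)$. It is a minimum over finitely many orders of events, and it is measurable. Put
$$L_n=\sum_d\sum_{j=1}^{x_n(d)}\sigma_d(j)=\sum_{i=0}^{n-1}L_1\circ\Theta^i.$$
By (6), $L_n/n\to\rho$ everywhere on $\mathcal E$. The firings can be performed one at a time, and at most $W$ can overlap. Hence
$$L_n/W\le\tau_n\le L_n.\tag{7}$$

**Step 1: $\tau_n/n$ converges.** We have
$$\tau_{n+n'}\le\tau_n+\tau_{n'}\circ\Theta^n,\qquad \tau_n\circ\Theta\le\tau_{n+1}.\tag{8}$$
The first inequality follows by concatenating executions.

For the second, take a complete execution with count $x_{n+1}$, and delete the events of all firings $(d,j)$ with $j\le x_1(d)$. A firing $(d,j)$ can begin once each place $p$ of $d$ has received $j\,w(p)$ tokens, initial tokens included. This condition remains true if all the deleted firings are regarded as having ended at the outset. So what remains is a complete execution from $\Theta(M,\omega)$, and its count is that of $n$ rounds.

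The set $\{\rho\le K\}$ is $\Theta$-invariant. Birkhoff's theorem, applied to bounded truncations of $L_1$, gives $\int_{\{\rho\le K\}}L_1\,d\nu\le K$. By (7), $\tau_1$ is $\nu$-integrable on this set.

Kingman's theorem [13] states that, for a map preserving a finite measure, a non-negative sequence that satisfies the first inequality of (8) and has an integrable first term converges almost everywhere after division by $n$. Applying it for each $K$, we find that $\tau_n/n$ converges $\nu$-almost everywhere.

By (8), $0\le\tau_{n+1}-\tau_n\circ\Theta\le\tau_1$. So $\limsup\tau_n/n$ and $\liminf\tau_n/n$ are $\Theta$-invariant everywhere. By Lemma 5.2, they coincide $\mu$-almost everywhere. In particular,
$$\gamma(\omega)=\lim_n\frac{\tau_n(M_0,\omega)}{n}$$
exists $\mathbb P$-almost surely. By (7), $\rho/W\le\gamma\le\rho$.

**Step 2: comparison with the evolution.** The evolution contains infinitely many beginnings. By Lemma 4.1, infinitely many of them are in $c$. Let $S_n$ be the date at which $(c,n)$ begins. We prove that
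$$S_n\le\tau_n(M_0,\omega)\le S_n+o(n).\tag{9}$$

Stop the evolution just after $(c,n)$ begins, and let $x$ be its count. By Lemmas 4.1 and 4.2, we have $x\le x_n$, and both vectors equal $nr+o(n)$. Let the firings in progress end, and then extend the count to $x_n$, one firing at a time. This takes an additional time of at most
$$\max_d\ \max_{1\le j\le x_n(d)}\sigma_d(j)\ +\ \sum_d\ \sum_{x(d)<j\le x_n(d)}\sigma_d(j).$$
Both terms are $o(n)$, because the averages of each $\sigma_d$ converge. This proves the second inequality of (9). With (7), it also gives $S_n\to\infty$, so the evolution has only finitely many events in each bounded time interval.

For the first inequality, take any finite execution from $(M_0,\omega)$. We show by induction along it that each of its firings begins at least as early in the evolution.

Suppose that $(d,j)$ begins at date $s$ in the given execution. By induction, all firings that ended before this event have ended by date $s$ in the evolution. So, after the last event of the evolution dated at most $s$, each place $p$ of $d$ has received at least $j\,w(p)$ tokens. No cluster is enabled at that point, so $(d,j)$ has already begun. This completes the induction and proves (9).

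**Step 3: throughputs.** By (9), $S_n/n\to\gamma>0$. Let $S_n\le s<S_{n+1}$. The count $x$ of the firings begun by date $s$ has $x(c)=n$, so $x=nr+o(n)$ by Lemma 4.1. At most $W$ of these firings are still in progress. Therefore
$$\mathcal X_t(s)=n\,\pi(t)\,r([t])+o(n),\qquad s=n\gamma+o(n),$$
which gives the stated limit.

**Step 4: the i.i.d. case.** Here $\pi$ and $r$ are deterministic. Let $\omega'$ be obtained from $\omega$ by permuting the indices $1,\dots,h$, in the same way for all clusters. Then $\vec u'(x)=\vec u(x)$ whenever all coordinates of $x$ are at least $h$.

By (6), this applies to both $x_n(M_0,u)$ and $x_n(M_0,u')$ for large $n$. Each of these vectors then satisfies (5) for the other routing, so they are equal by minimality.

Thus $\Theta^n(M_0,\omega)$ and $\Theta^n(M_0,\omega')$ have the same marking and the same entries at positive indices. Since $\limsup_j\tau_j/j$ is $\Theta$-invariant, it takes the same value at $(M_0,\omega)$ and $(M_0,\omega')$. By the Hewitt–Savage zero-one law, $\gamma$ is almost surely constant. ∎

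### 5.3. Differences from the i.i.d. case

In the i.i.d. setting of [10], the throughputs are constant and the normalized firing dates also converge in $L^1$. Both properties can fail under (H1)–(H3), even for Free Choice nets in which every $\omega_d$ is ergodic.

**Example 5.3.** Let a transition $b$ with firing time 0 start two parallel transitions and wait for both to end before firing again. Let the firing times of each of the two alternate between 1 and 2, with independent uniform phases. For $c=[b]$, we get $\gamma=3/2$ if the phases agree and $\gamma=2$ otherwise.

**Example 5.4.** Consider the S-net with transitions $t_1:p\to p$, $t_2:p\to p'$ and $b:p'\to p$, with one token in $p$ and unit firing times. Let the occurrences of $t_2$ in the routing form a stationary renewal process whose gaps have finite mean and infinite variance. The index of the first occurrence of $t_2$ then has infinite mean. So neither the time needed to reach the blocking marking of $b$, nor any firing date of $b$, is integrable. Theorem 5.1 still applies.

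## 6. Some Extensions

### 6.1. Lucency without a home cluster

**Proposition 6.1.** *Consider a live and bounded Equal Conflict net in which, for any two non-empty siphons, some cluster meets both. Then a reachable marking $M$ is determined by the numbers $\min_{p\in d}M(p)$, $d\in\mathcal C$. If the net is moreover Free Choice and safe, it is lucent.*

*Proof.* Suppose that two distinct reachable markings $M,M'$ have the same minima, and let $y$ satisfy (3). Then $y$ is not constant.

In each cluster $d$ where $y$ is maximal, choose a place $p_d$ on which $M$ is smallest. We have $M(p_d)\le M'(p_d)$. By Lemma 3.6, $y$ is maximal at every cluster feeding $p_d$. So the chosen places form a siphon.

Exchanging $M$ and $M'$ gives a second siphon, within the clusters where $y$ is minimal. No cluster meets both siphons, a contradiction.

In a safe Free Choice net, the minimum on $d$ is 1 if $d$ is enabled and 0 otherwise. This gives the last assertion. ∎

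A *home cluster* is a cluster such that the marking with one token on each of its places, and no other token, is reachable from every reachable marking. A live and bounded Free Choice net with a home cluster is safe [16, Section 4]. Every non-empty siphon meets the home cluster, since such a siphon is never empty in a live net. So Proposition 6.1 contains the lucency theorem of [1, 16]. It does not cover the non-live nets that are also treated in [2].

The new assumption is strictly weaker. Take three transitions $t_1,t_2,t_3$, with a place from $t_i$ to $t_j$ for each $i\ne j$, holding one token when $i>j$ and none otherwise. This T-net is live and safe. Every non-empty siphon meets at least two of the three clusters, so Proposition 6.1 applies. Each cluster is avoided by some circuit, so there is no home cluster.

### 6.2. Nets with a live and bounded Free Choice expansion

Following [10, Section 6.2], the *Free Choice expansion* of a net with unit weights replaces each arc $p\to t$ by a path $p\to t_{pt}\to s_{pt}\to t$ through a new transition and a new place. In the routed semantics of [10], each token is assigned to one output transition of its place, and only that transition may use it.

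**Corollary 6.2.** *Consider a net with unit weights whose Free Choice expansion is live and never holds more than $W$ tokens. Fix $k\ge1$ of its transitions. Over all routings together, at most $\binom{W+k-1}{k-1}$ markings occur in reachable routed states that enable no other transition.*

*Proof.* Represent a token of $p$ assigned to $t$ by a token of $s_{pt}$. This turns each reachable routed state into a reachable marking of the expansion. That marking enables the same transitions, and it determines the original marking. Each original transition is the only transition of its cluster in the expansion, so Theorem 3.1 applies with $k$ blocked clusters. ∎

## References

[1] W. M. P. van der Aalst. Markings in perpetual free-choice nets are fully characterized by their enabled transitions. In *Petri Nets 2018*, Springer. Revised version: arXiv:1801.04315.

[2] W. M. P. van der Aalst. Free-choice nets with home clusters are lucent. *Fundamenta Informaticae*, 2021. arXiv:2106.03554.

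[3] F. Baccelli. Ergodic theory of stochastic Petri networks. *Annals of Probability* 20, 1992.

[4] F. Baccelli and S. Foss. On the saturation rule for the stability of queues. *Journal of Applied Probability* 32, 1995.

[5] F. Baccelli, S. Foss and B. Gaujal. Free-choice Petri nets: an algebraic approach. *IEEE Transactions on Automatic Control* 41, 1996.

[6] F. Baccelli, S. Foss and J. Mairesse. Stationary ergodic Jackson networks: results and counter-examples. In *Stochastic Networks: Theory and Applications*, Oxford University Press, 1996.

[7] B. Bond and L. Levine. Abelian networks I. Foundations and examples. *SIAM Journal on Discrete Mathematics* 30, 2016.

[8] G. Cohen, S. Gaubert and J.-P. Quadrat. Asymptotic throughput of continuous timed Petri nets. In *Proceedings of the 34th IEEE Conference on Decision and Control*, 1995.

[9] J. Desel and J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.

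[10] B. Gaujal, S. Haar and J. Mairesse. Blocking a transition in a Free Choice net and what it tells about its throughput. *Journal of Computer and System Sciences* 66(3):515–548, 2003. arXiv:0707.4372.

[11] R. M. Gray and J. C. Kieffer. Asymptotically mean stationary measures. *Annals of Probability* 8, 1980.

[12] P. Jančar, E. Best, R. Devillers and M. Ošťádal. Well-formed free-choice Petri nets revisited. arXiv:2602.02352, 2026.

[13] J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society, Series B* 30, 1968.

[14] E. Teruel and M. Silva. Structure theory of equal conflict systems. *Theoretical Computer Science* 153:271–300, 1996.

[15] J. Wehler. Simplified proof of the blocking theorem for free-choice Petri nets. *Journal of Computer and System Sciences* 76, 2010.

[16] J. Wehler. Perpetual free-choice Petri nets are lucent: proof of a theorem of van der Aalst using CP-exhaustions. *Fundamenta Informaticae* 182(4):363–393, 2021. arXiv:2109.10002.
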